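# Downgrading the 2-median on a path: from linear programming to the existential theory of the reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the downgrading $p$-median problem a network is changed, within bounds and a linear budget, so that its optimal $p$-median value becomes as large as possible. For one facility on a tree with variable vertex weights, Gassner gave an $\mathcal O(n\log n)$ time algorithm. We determine the complexity of the exact problem on trees for $p\ge2$ and arbitrary cost coefficients. If only the vertex weights or only the edge lengths vary, the problem is a linear program of polynomial size. Conversely, every linear system in bounded variables with $N$ nonzero coefficients can be encoded by two facilities on a path with $\mathcal O(N\log N)$ vertices (variable weights) or $\mathcal O(N\log^2N)$ vertices (variable lengths). Both versions are therefore P-complete, and a near-linear algorithm for either would solve all linear programs with integer data in a near-linear number of arithmetic operations. If weights and lengths vary together, two facilities on a path are complete for the existential theory of the reals.

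## 1 Introduction

This paper deals with downgrading a network in which more than one facility is to be located.

Suppose that a supplier will open two depots along a road. The demands of the customers and the transport costs on the road sections may still rise. Each rise has a known bound, and a budget limits the total. The supplier will choose the depots after the changes are known, and asks for the highest cost it can face.

Gassner [8] introduced this problem for one facility and variable vertex weights. She wrote it as a linear program for general networks and replaced the linear program by an $\mathcal O(n\log n)$ time search on trees. As further directions she proposed several facilities and variable edge lengths.

The first case to examine is that of two facilities on a path, where the location problem itself takes linear time (Hassin and Tamir [12]). We show that this case already contains all of linear programming. If both kinds of change are allowed, it contains all systems of polynomial inequalities on a box.

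### 1.1 Related problems

Continuous downgrading has combinatorial algorithms for shortest paths (Fulkerson and Harding [7]) and spanning trees (Frederickson and Solis-Oba [6]). In location theory it has been studied for the 1-center [9] and for the 1-median in the plane (Gassner [10], Plastria [17]). Sepasian and Rahbarnia [18] treat upgrading of the $p$-median. Leiß et al. [14] show that $p$-median interdiction by deleting edges is NP-complete on trees when $p$ is part of the input. Burkard, Pleschiutschnig and Zhang [2] study inverse median problems. We know of no earlier hardness result for continuous downgrading with two facilities.

Our results follow the pattern of known universality theorems. Itai [13] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [4] made the reduction nearly linear for polynomially bounded programs. De Loera and Onn [3] represented all linear and integer programs as three-way transportation problems. Our construction routes values by shifting binary digits, an idea familiar from shuffle networks (Stone [19]). Linear programming has recently been shown to be strongly polynomial, with a large exponent (see Li, Tang and Fang [15], who improve a result of OpenAI). We do not use this fact.

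### 1.2 Problem definition and organization of the paper

Let $G=(V,E)$ have vertex weights $w_v>0$ and edge lengths $\ell_e>0$, and let $d$ be the resulting distance. The optimal $p$-median value is
$$z_p(w,\ell)=\min_{X\subseteq V,\ |X|\le p}\ \sum_{v\in V}w_v\,d(v,X).$$
We are also given nonnegative bounds $u_v,u_e$, nonnegative costs $c_v,c_e$ and a budget $B$. A modification $(\delta,\gamma)$ is *admissible* if $0\le\delta_v\le u_v$ and $0\le\gamma_e\le u_e$. It is *feasible* if in addition
$$\sum_{v}c_v\delta_v+\sum_ec_e\gamma_e\le B .$$
Its *value* is $z_p(w+\delta,\ell+\gamma)$.

WL-Down$p$Median asks for a feasible modification of maximum value. In W-Down$p$Median only weights vary ($u_e=0$), and in L-Down$p$Median only lengths vary ($u_v=0$). The decision versions ask whether the value can reach a threshold $L$.

An instance with threshold $L$ *represents* a set $\mathcal S\subseteq\mathbb R^h$ if the following conditions hold.

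- No feasible modification has value greater than $L$.
- An affine map takes $\mathcal S$ bijectively onto the feasible modifications of value $L$.
- Each coordinate of $x\in\mathcal S$ is a fixed positive multiple of one coordinate of its image.

Thus $\mathcal S$ is nonempty exactly if the optimum is $L$, and in that case the optimal solutions form a copy of $\mathcal S$.

Section 2 gives upper bounds for trees, and Section 3 gives a formula for the 2-median value of a path. The main results are proved in Section 4 (weights), Section 5 (weights and lengths) and Section 6 (lengths). They concern exact solutions and use non-uniform costs. We do not treat upgrading.

### 1.3 Notation

We write $n=|V|$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

Linear systems are taken in the form
$$Ax=b,\qquad x\in[0,U]^h, \tag{1}$$
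where $U$ is a positive integer and $A$ has $m$ rows and $N$ nonzero entries. We assume that $A\ge0$, that $A$ has no zero row or column, and that $0\le b_i\le U\sum_ja_{ij}$.

This loses no generality. Add a *complement* $x_{j'}$ of every variable by the equation $x_j+x_{j'}=U$, and replace each negative term $-ax_j$ by $ax_{j'}-aU$. If some $b_i$ then lies outside its range, the system has no solution. Otherwise delete the zero rows.

A dyadic number $y\in[0,1)$ has *rank* $r(y)=r$ if its reduced denominator is $2^r$. The map $D(y)=2y\bmod1$ deletes the first binary digit and lowers a positive rank by one. The *orbit* of $y$ is $y,D(y),D^2(y),\dots$

## 2 Downgrading the $p$-median in a tree

The upper bounds come from a standard technique: a dynamic program, here similar to that of Tamir [20], is written as a system of inequalities (Martin, Rardin and Campbell [16]).

Label each vertex $v$ of a tree $T$ with a vertex $x(v)$, at cost $w_vd(v,x(v))$. Call an edge *cut* if its ends have different labels. A labelling with at most $p-1$ cut edges uses at most $p$ labels. Conversely, assigning each vertex to its nearest facility, with ties broken in a fixed order, gives connected classes. Hence $z_p$ is the least cost of a labelling with at most $p-1$ cut edges.

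Root $T$ and build it from single vertices in $n-1$ steps. Each step forms a subtree $T_0$ by attaching the root of a subtree $T_2$ to the root of a subtree $T_1$. For $x\in V$ and $0\le k<p$ impose
$$\begin{aligned}
\Phi(\{v\},x,k)&\le (w_v+\delta_v)\,d_{\ell+\gamma}(v,x),\\
\Phi(T_0,x,k)&\le\Phi(T_1,x,i)+\Phi(T_2,x,k-i)&&(0\le i\le k),\\
\Phi(T_0,x,k)&\le\Phi(T_1,x,i)+\Gamma(T_2,k-1-i)&&(0\le i<k),\\
\Gamma(T',k)&\le\Phi(T',x,k)&&\text{for each subtree $T'$ that occurs.}
\end{aligned}$$
By induction, the largest possible $\Phi(T',x,k)$ is the least cost of a labelling of $T'$ with root label $x$ and at most $k$ cut edges. These largest values are attained simultaneously. So downgrading amounts to maximizing $\Gamma(T,p-1)$ over these inequalities and the feasible modifications. In a tree, $d_{\ell+\gamma}(v,x)$ is affine in $\gamma$, which gives the following result.

**Theorem 1.** *On trees, with $p$ part of the input, W-Down$p$Median and L-Down$p$Median are linear programs with $\mathcal O(n^2p^2)$ constraints. The decision version of WL-Down$p$Median on trees is in $\exists\mathbb R$.*

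For $p=1$ the last problem is even in NP. Once the median is guessed, its optimality is a linear condition on the weights (Goldman [11]). What remains is a quadratic program, and quadratic programming is in NP (Vavasis [21]).

## 3 The 2-median on a path

Consider a path with total weight $W$. The *level* $s_e$ of an edge is the total weight to its left. A path is determined by $W$ and by the levels and lengths of its edges. For $0\le t\le W$ define
$$\psi(s,t)=\min\{s,\ |s-t|,\ W-s\},\qquad C(t)=\sum_{e\in E}\ell_e\,\psi(s_e,t).$$

**Lemma 1.** $z_2=\min_{0\le t\le W}C(t)$, *and the minimum is attained at a level.*

*Proof.* Arrange the demand on $[0,W]$ in the order of the vertices. Let one facility serve $[0,t]$ and the other $[t,W]$. An edge of level $s\le t$ is crossed by at least $\min\{s,t-s\}=\psi(s,t)$ units. An edge of level $s\ge t$ is crossed by at least $\min\{s-t,W-s\}=\psi(s,t)$ units.

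All these bounds are attained if the facilities stand at vertices holding the points $t/2$ and $(W+t)/2$. Hence $C(t)$ is the least cost of this split, and $C(t)\ge z_2$. Equality holds when $t$ is the level of the edge that separates the two classes of a 2-median. ∎

Call $\bar s=2s\bmod W$ the *image* of $s$. Inspection of the three branches of $\psi$ gives
$$\psi(s,t)=|t-s|-\tfrac12|t-\bar s|\pm\tfrac12(\bar s-t), \tag{2}$$
with the plus sign exactly if $s<W/2$. Thus $C$ is piecewise linear. Each edge causes a *kink*, that is, a jump of the slope, of size $+2\ell_e$ at $s_e$ and one of size $-\ell_e$ at $\bar s_e$. The slope just right of $0$ is $-\sum_{s_e\le W/2}\ell_e$. If $t<t'$ and $t$ is not the position of a kink, then
$$C(t')=C(t)+C'(t)(t'-t)+\sum\kappa\,(t'-\tau), \tag{3}$$
where the sum runs over the kinks between $t$ and $t'$, of size $\kappa$ and position $\tau$.

Kinks can cancel. Take weights $1,1,2,2,1,1$ and lengths $2,1,1,1,2$. The levels are $1,2,4,6,7$, and the kinks at $2$, $4$ and $6$ cancel. Here $C(t)=8$ on all of $[1,7]$, so each of the five edges gives an optimal split.

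**Lemma 2.** *Suppose that $t$ is neither a level nor an image and that $C'(t)=0$. Let $X_t$ consist of the vertices holding $t/2$ and $(W+t)/2$. Change the weights to $w'$ so that no kink passes $t$ and no level passes half of the total weight. Then the new value of $C(t)$ is $\sum_vw'_v\,d(v,X_t)$.*

*Proof.* The points $t/2$, $t$ and $(W+t)/2$ divide the edges into consecutive groups $E_1,\dots,E_4$. On these groups $\psi$ equals $s$, $t-s$, $s-t$ and $W-s$ respectively, and the change does not affect the groups.

Since $C'(t)=0$, the groups $E_2$ and $E_3$ have the same total length. Hence $t$ cancels, and the vertex between these groups is the midpoint of $X_t$. The coefficient of $w'_v$ is the length of $E_1\cup E_3$ to the right of $v$, minus the length of $E_2$ to the right of $v$, plus the length of $E_4$ to the left of $v$. In each of the four ranges for $v$ this equals $d(v,X_t)$. ∎

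All results below extend to any fixed $p>2$. Append $p-2$ unchangeable vertices by very long unchangeable edges. Each of them takes one facility and serves no other vertex.

## 4 Variable vertex weights

The negative kink of an edge $e$ is cancelled by an edge of half its length at level $\bar s_e$. Repeating this gives a chain of edges that leaves only two kinks, one at its start and one at its end. Since doubling shifts binary digits, a short chain can lead from the place reserved for a variable to the place reserved for an equation. The budget will force the cancellations to persist, so a displacement of the first edge travels along the whole chain.

*Addresses.* Let $g$ be the least integer with $2^g>\max\{m,h+1\}$, and put $K=3g+3$ and $R=6g+5$. Write $\langle i\rangle$ for the $g$-digit binary word of $i$, and $\overline{\langle i\rangle}$ for the word with all digits flipped. For $0\le i\le m$ and $1\le j\le h+1$ define the binary fractions
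$$\rho_i=0.\langle i\rangle1,\qquad y_{ij}=0.\,1^K\,0\,\langle j\rangle\overline{\langle j\rangle}\,\langle i\rangle\,1 .$$
They have the following properties.

- **(A1)** The $y_{ij}$ have rank $R$, lie in $(1-2^{-K},1-2^{-K-1})$, and are ordered lexicographically by $(j,i)$.
- **(A2)** All later nonzero points of the orbit of $y_{ij}$ lie in $(2^{-K},1-2^{-K})$. Indeed, each starts with between $1$ and $K-1$ ones followed by a zero, or has rank below $K$. The point of rank $g+1$ is $\rho_i$.
- **(A3)** Among the points of ranks $R,\dots,g+2$ in this orbit, $K+g$ are above $1/2$ and $g+1$ are below.

*Chains.* A chain $Z$ has a *scale* $\lambda_Z>0$ and one edge for each point $y$ in an initial part of an orbit. We call $y$ the *address* of this edge and give the edge length $2^{r(y)}\lambda_Z$. The path consists of the edges of the following chains.

| Chain | First address | Last rank | Scale |
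|---|---|---|---|
| a *signal* for each $a_{ij}>0$ | $y_{ij}$ | $g+2$ | $a_{ij}$ |
| a *marker* for each $j\le h+1$ | $y_{0j}$ | $1$ | $1$ |
| two *fences* $F_i,F_i'$ for each row $i\ge1$ | $\rho_i$ | $1$ | see (5) |
| one *wall* | $2^{-K}$ | $1$ | see (6) |

There are $Q=\mathcal O(N)$ chains, so $n=\mathcal O(N\log N)$. Give the chains distinct numbers $\theta_Z\in\{1,\dots,Q\}$ with $\theta_{F_i}=i$ and $\theta_{F_i'}=Q-m+i$. Put
$$H=2^RU,\qquad \Theta=16nH,\qquad W_0=4^R(Q+1)\Theta .$$

For $x\in[0,U]^h$ let $\xi_Z=\Theta\theta_Z+x_j$ if $Z$ is a signal of column $j$, and $\xi_Z=\Theta\theta_Z$ otherwise. Consider the path with total weight $W_0$ in which the edge of $Z$ with address $y$ has level
$$s(Z,y)=W_0\,y+2^{R-r(y)}\xi_Z . \tag{4}$$
The second term is positive and smaller than $2^{-R}W_0$. Hence the edges are ordered first by address and then by chain number, and the image of $s(Z,y)$ is $s(Z,D(y))$.

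We call the data for $x=0$ *nominal*. The nominal levels are distinct multiples of $\Theta$, none of them equal to $W_0/2$. So the nominal weights $w_v^0$ are at least $\Theta$.

The scales of the fences $F=F_i$ and $F'=F_i'$ are defined by
$$\lambda_F+\lambda_{F'}=\sum_Z\lambda_Z,\qquad \Theta(\lambda_F\theta_F+\lambda_{F'}\theta_{F'})=\Theta\sum_Z\lambda_Z\theta_Z+b_i, \tag{5}$$
where $Z$ runs over the signals of row $i$. Both scales are positive, because $\theta_F<\theta_Z<\theta_{F'}$ and $0\le b_i<\Theta\sum_Z\lambda_Z$. The scale of the wall is defined by
$$2\lambda_{\rm wall}=\text{total length of the edges outside the wall with address at most }1/2. \tag{6}$$

*Weights and bounds.* There are three kinds of vertices.

- A *rigid* vertex has $w_v=w_v^0$ and $u_v=0$. The rigid vertices are the two ends of the path, those between two edges of address $1/2$, and those between the first edges of two signals of the same column.
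- For $j\le h$, let $v_j$ be the vertex following the first edge of marker $j$. It has $w_{v_j}=w^0_{v_j}$ and $u_{v_j}=U$. By (A1), the first edges of the signals of column $j$ come next.
- Every other vertex has $w_v=w_v^0-H$ and $u_v=2H$.

For admissible $\delta$, each level and $W$ differ from their nominal values by at most $nH$. Hence no level passes $W/2$, and each kink moves by at most $3nH<\Theta/4$.

*Stations and test points.* By (A1) and (A2), the nominal kinks lie in the following disjoint intervals.

- The *left margin* runs from $0$ to the level of the first wall edge. Its other kinks are negative and belong to the edges of address $1/2$.
- A *link* is the point $\bar s_e=s_f$ for consecutive edges $e,f$ of a chain. It carries the kinks $-\ell_e$ and $2\ell_f$.
- *Row $i$* runs between the levels of the first edges of $F_i$ and $F'_i$. Its other kinks are negative and belong to the last edges of the signals of row $i$. It contains no link, since markers and the wall pass through $\rho_0$.
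- The *right margin* runs from the level with address $y_{01}$ to $W_0$. It contains only the positive kinks of the edges with addresses $y_{ij}$.

Links and rows are called *stations*. The intervals between consecutive stations or margins are called *gaps*, and each has length at least $\Theta$. In every gap choose two *test points*, at distances $\Theta/4$ and $\Theta/2$ from its left end. Let $\mathcal T$ be the set of test points and $t_1$ the first of them.

No admissible modification moves a kink past a test point, so each kink keeps its station. The *mass* of a station is $\sum\kappa$ and its *moment* is $\sum\kappa\tau$, taken over its kinks. Every station has mass zero: for links because $\ell_e=2\ell_f$, and for rows by (5).

The slope of $C$ at $t_1$ is $2^{K+1}\lambda_{\rm wall}$ minus the total length of all edges with address at most $1/2$. The wall has length $(2^{K+1}-2)\lambda_{\rm wall}$, so this slope is zero by (6). Therefore $C'(t)=0$ at all test points, for every admissible $\delta$.

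By (3), $C$ drops across each station by its moment. The moment of a link is $\ell_e(s_f-\bar s_e)$. If the levels have the form (4), then by (5) the moment of row $i$ is
$$2^{R+1}\Big(\sum_{\text{fences of row }i}\lambda_Z\xi_Z-\sum_{\text{signals of row }i}\lambda_Z\xi_Z\Big)=2^{R+1}\big(b_i-(Ax)_i\big). \tag{7}$$

**Lemma 3.** *If $\delta$ is admissible and $s_f=\bar s_e$ at every link, then $W=W_0$ and the levels are given by (4) with $x_j=\delta_{v_j}$. Conversely, each $x\in[0,U]^h$ arises in this way from a unique admissible $\delta(x)$. It is affine in $x$ and integral if $x$ is integral.*

*Proof.* Let $\Delta$ denote deviation from the nominal value. At a link, $\Delta s_f=2\Delta s_e$ if the address of $e$ is below $1/2$, and $\Delta s_f=2\Delta s_e-\Delta W$ otherwise.

The first edge of the path is the first edge of the wall. Since the first vertex is rigid, $\Delta s=0$ along the whole wall. The rigid vertices then give $\Delta s=0$ for all edges of address $1/2$.

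The last edge of the path is the first edge of marker $h+1$. Since the last vertex is rigid, this edge has $\Delta s=\Delta W$. Along this marker $\Delta s=k\,\Delta W$ with $k\ge1$, because each link replaces $k$ by $2k$ or $2k-1$. Its last edge has address $1/2$, so $\Delta W=0$.

Now $\Delta s$ doubles at every link. Hence it vanishes on all markers and fences, as these end at address $1/2$. Consequently, the first edges of the signals of column $j$ have $\Delta s=\delta_{v_j}$, and (4) follows.

Conversely, (4) moves every level by an amount in $[0,H]$, so every weight changes by at most $H$. It leaves the rigid vertices unchanged and raises the weight of $v_j$ by $x_j$. ∎

*Threshold and budget.* Suppose that the levels have the form (4). A signal edge has its level and its image to the right of $t_1$. It therefore contributes $\ell_e(s_e-t_1)$ or $\ell_e(W_0-s_e)$ to $C(t_1)$, according as its address is below or above $1/2$. By (A3),
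$$C(t_1)=C_0+\sum_{\text{signals}}\lambda_Z\pi_Z+(1-K)\,2^R\sum_{\text{signals}}\lambda_Z\xi_Z . \tag{8}$$
Here $C_0$ is the constant contribution of the other chains, and $\pi_Z$ depends only on the addresses of $Z$.

Define $L$ as the right-hand side of (8) with the last sum replaced by $\sum_{\text{fences}}\lambda_Z\xi_Z$. This number does not depend on $x$. With the pairs $X_t$ of the nominal path, put
$$c_v=\sum_{t\in\mathcal T}d(v,X_t),\qquad B=|\mathcal T|\,L-\sum_vc_vw_v .$$
By Lemma 2, the budget constraint says precisely that
$$\sum_{t\in\mathcal T}C(t)\le|\mathcal T|\,L. \tag{9}$$

**Lemma 4.** *If $\delta$ is admissible and $C$ is constant on $\mathcal T$, then $\delta=\delta(x)$ for a solution $x$ of (1). If $x$ solves (1), then for $\delta(x)$ we have $C=L$ on $\mathcal T$ and $C\ge L$ everywhere.*

*Proof.* If $C$ is constant on $\mathcal T$, all moments vanish. Lemma 3 and (7) give the first claim.

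Now let $x$ solve (1). The kinks of every link cancel, and by (7) every row has moment zero. So $C$ is constant on the gaps, and its value there is $L$ by (7) and (8).

Within a row $C$ is concave and equals $L$ at both ends. In the left margin $C$ decreases, because it starts with negative slope and meets only negative kinks before the wall. In the right margin it increases. Hence $C\ge L$ everywhere. ∎

**Theorem 2.** *Given a system (1), one can in $\mathcal O(N\operatorname{polylog}N)$ arithmetic operations either find that it has no solution, or construct an instance of W-Down2Median on a path with $\mathcal O(N\log N)$ vertices that represents its solution set. Integral solutions correspond to integral modifications. If $A$ and $b$ are integral, the data can be chosen as integers bounded by a polynomial in $N$, $U$ and $\max a_{ij}$.*

*Proof.* Let $\delta$ be feasible with value at least $L$. Then $C(t)\ge L$ for all $t$ by Lemma 1, and (9) forces $C=L$ on $\mathcal T$. So the value equals $L$, and $\delta=\delta(x)$ for a solution $x$ by Lemma 4.

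Conversely, for a solution $x$, Lemma 4 shows that $\delta(x)$ satisfies (9) and has value $L$. In particular, $B<0$ can occur only if there is no solution, and then we report this.

The construction needs only sorting and prefix sums. This includes the costs, since $d(v,X_t)$ is piecewise linear in the position of $v$ with three breakpoints. Finally, $2^R=\mathcal O(N^6)$, and for integral input all lengths become integers after multiplication by $\Theta(Q-m)$. ∎

**Corollary 1.** *The following statements hold on paths.*

1. *If W-Down2Median can be solved with $\mathcal O(n^\alpha)$ arithmetic operations, $\alpha\ge1$, then every linear program with integer data and $N$ nonzero coefficients can be solved with $\mathcal O(N^\alpha\operatorname{polylog}N)$ operations.*
2. *Its decision version is P-complete.*
3. *If $\delta$ is required to be integral, it is strongly NP-hard.*
4. *Statement 1 also holds for the inverse 2-median problem, in which weights are changed within bounds, at minimum weighted $\ell_1$-cost with nonnegative cost coefficients, so that a given pair becomes a 2-median.*

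*Proof.* 1. Primal and dual feasibility together with equality of the objective values form a system of equations in nonnegative variables with $\mathcal O(N)$ nonzero coefficients. If it is solvable, it has a basic solution. Cramer's rule and Hadamard's inequality bound this solution by a number $U$ computable in $\mathcal O(N)$ operations. If it is not solvable, a second call decides primal feasibility.

2. As in [5], we reduce from circuit evaluation. On Boolean inputs, a gate $c=\operatorname{NAND}(a,b)$ is described by $c\ge1-a$, $c\ge1-b$ and $c\le2-a-b$, with all variables and slacks in $[0,1]$. All numbers in the construction then have $\mathcal O(\log N)$ bits and are obtained by ranking and summing, so the reduction uses logarithmic space. Membership in P is Theorem 1.

3. Take an exact cover problem as system (1), with $U=1$.

4. Prescribe the pair $X_{t_1}$. By Lemma 2, $\sum_{t\in\mathcal T}(C(t)-C(t_1))$ is a linear function $\sum_vc'_v(w_v+\delta_v)$. It is nonnegative whenever $X_{t_1}$ is a 2-median. By Lemma 4, it vanishes with $X_{t_1}$ optimal exactly for the modifications $\delta(x)$ with $x$ a solution. Let each weight start at the lower end of its range if $c'_v\ge0$ and at the upper end otherwise, with cost $|c'_v|$. The total cost is then this linear function plus a known constant. ∎

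## 5 Variable vertex weights and edge lengths

The moment of a row is bilinear in scales and levels. If some scales may vary, a row can therefore multiply two variables. The difficulty is that the budget constraint has to remain linear.

Consider a system (1) with $U=1$, in which every variable $x_j$ has a complement $x_{j'}$, together with *product inequalities*
$$x_jx_k\ge x_l. \tag{10}$$
Let $N$ now count the nonzero entries and the product inequalities.

We extend the construction of Section 4 by one *product row* $i>m$ for each inequality, and choose $g$ for the enlarged number of rows. The integer $\Theta\ge16nH$ will be fixed later. A product row consists of eleven chains with consecutive numbers $\theta-5,\dots,\theta+5$. Three of them are fences starting at $\rho_i$. The other eight are signals, each starting at the address of row $i$ in the column shown.

| Number minus $\theta$ | $-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
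|---|---|---|---|---|---|---|---|---|---|---|---|
| Column | fence | $l'$ | $k$ | $j'$ | $j$ | fence | $j$ | $j'$ | $k$ | $l$ | fence |
| Scale | $\lambda_-$ | $1/\Theta$ | $1$ | $1$ | $1$ | $\lambda_0$ | $1$ | $1$ | $1$ | $1/\Theta$ | $\lambda_+$ |

The scales of the fences are
$$\lambda_-=\frac{6\Theta+3-1/\Theta}{5\Theta},\qquad \lambda_+=\frac{6\Theta+5}{5\Theta},\qquad \lambda_0=6+\frac2\Theta-\lambda_--\lambda_+>0 .$$
The row is the interval between its outer fences, and it has mass zero.

The two signals numbered $\theta\pm1$ are *elastic*. An edge of such a chain, with nominal length $\ell_e^0=2^{r(y)}$, has original length $(1-1/\Theta)\ell^0_e$ and bound $u_e=2\ell^0_e/\Theta$. All other lengths are fixed. The wall, the vertices, the test points, the pairs $X_t$ and the threshold $L$ are defined as before, using the nominal lengths.

Let us first see what a product row does. Suppose that the levels have the form (4) with $x_j+x_{j'}=x_l+x_{l'}=1$. Suppose that the elastic chains $\theta-1$ and $\theta+1$ have scales $1+\eta$ and $1-\eta$, and that $C$ has slope zero in the two adjacent gaps. Denote its values there by $C_-$ and $C_+$, and its value at the first level of the middle fence by $C_*$. By (3) and its mirror image,
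$$\begin{aligned}
\frac{C_*-C_-}{2^{R+1}}&=5\Theta\lambda_--(1+\eta)(\Theta-x_j)-(2\Theta-x_{j'})-(3\Theta-x_k)-\frac{4\Theta-x_{l'}}{\Theta}\\
&=(x_k-\Theta\eta)+\eta x_j-x_l/\Theta,\\[2pt]
\frac{C_*-C_+}{2^{R+1}}&=5\Theta\lambda_+-(1-\eta)(\Theta+x_j)-(2\Theta+x_{j'})-(3\Theta+x_k)-\frac{4\Theta+x_l}{\Theta}\\
&=-(x_k-\Theta\eta)+\eta x_j-x_l/\Theta .
\end{aligned}$$
Hence
$$C_-=C_+\iff\eta=x_k/\Theta,\qquad\text{and then}\quad C_*-C_\pm=2^{R+1}\,\frac{x_jx_k-x_l}{\Theta}. \tag{11}$$

Next we define the budget. Let $\psi^0_e(t)$ be the nominal value of $\psi(s_e,t)$, and let $d^0$ be the nominal distance. For an admissible modification and $t\in\mathcal T$, Lemma 2 gives
$$C(t)=\sum_v(w_v+\delta_v)\,d^0(v,X_t)+\sum_e\psi_e^0(t)\,\Delta\ell_e+q(t),\qquad q(t)=\sum_e\Delta\ell_e\,\Delta\psi_e(t).$$
Put $c_v=\sum_{t\in\mathcal T}d^0(v,X_t)$ and $c_e=\sum_{t\in\mathcal T}\psi^0_e(t)$. Choose $B$ so that the linear budget constraint reads
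$$\sum_{t\in\mathcal T}\big(C(t)-q(t)\big)\le|\mathcal T|\,L. \tag{12}$$

It remains to control the bilinear term $q$. We measure the failure of the intended cancellations by the following *defects*.

- For a link $e,f$ of an elastic chain, the *length defect* is $2\Delta\ell_f-\Delta\ell_e$ and the *level defect* is $\Delta s_f-\Delta\bar s_e$.
- For a product row, the *length defect* is the sum of $\Delta\ell$ over the last edges of its two elastic chains.

**Lemma 5.** *If all defects vanish, then $q=0$ on $\mathcal T$. Moreover, there is a polynomial $P(N)$, independent of $\Theta$, with the following property. If an admissible modification satisfies $C\ge L$ on $\mathcal T$, and $S=\sum_{t\in\mathcal T}(C(t)-L)$, then*
$$\Big|\sum_{t\in\mathcal T}q(t)\Big|\le P(N)\,S/\Theta .$$

*Proof.* No kink passes a test point, so (2) gives
$$\Delta\psi_e(t)=\operatorname{sgn}(s_e-t)\,\Delta s_e-\tfrac12\operatorname{sgn}(\bar s_e-t)\,\Delta\bar s_e\pm\tfrac12\Delta\bar s_e, \tag{13}$$
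with all signs as in the nominal path.

Suppose that the defects vanish. In the sum of $\Delta\ell_e\Delta\psi_e(t)$ over an elastic chain, the second term of each edge cancels the first term of the next. There remain the first term of the first edge, the second term of the last edge, and all third terms.

The two elastic chains of a row have the same signs in these terms. Indeed, they have the same addresses, both start in the right margin, and both end in the same station. Their first edges have equal $\Delta s$, since only rigid vertices lie between them. So the two chains have equal $\Delta s$ and opposite $\Delta\ell$ at every address, and their contributions cancel.

For the second claim, write "poly" for a polynomial in $N$ that does not depend on $\Theta$. The bounds on the modification give
$$|\Delta s_e|,\ |\Delta\bar s_e|,\ |\Delta\psi_e(t)|\le\text{poly},\qquad|\Delta\ell_e|\le\text{poly}/\Theta,\qquad W\le\text{poly}\cdot\Theta .$$

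The two test points of a gap are $\Theta/4$ apart, and the values of $C$ there differ by at most $S$. So the slope at every test point is at most $4S/\Theta$ in absolute value, and the mass of every station is at most $8S/\Theta$ in absolute value. Up to sign, each length defect is such a mass.

For the test points $t<t'$ next to a link, (3) reads
$$C(t')-C(t)=C'(t)(t'-t)+(2\ell_f-\ell_e)(t'-s_f)+\ell_e(\bar s_e-s_f).$$
Elastic edges have $\ell_e\ge1$. Thus each level defect is at most $S+12SW/\Theta\le\text{poly}\cdot S$ in absolute value.

Now define ideal deviations $\Delta s^*$ and $\Delta\ell^*$ on the elastic chains. Keep $\Delta W$, keep $\Delta s$ at the first edges, and keep $\Delta\ell$ at the last edge of one elastic chain in each product row. Determine all other values by setting the defects to zero. An error is at most doubled at each link, so
$$|\Delta s_e-\Delta s^*_e|\le\text{poly}\cdot S,\qquad|\Delta\ell_e-\Delta\ell_e^*|\le\text{poly}\cdot S/\Theta,\qquad|\Delta\ell_e^*|\le\text{poly}/\Theta .$$
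Define $\Delta\psi^*$ from the ideal deviations by (13). The cancellation above gives $\sum_e\Delta\ell^*_e\Delta\psi^*_e(t)=0$. Therefore
$$|q(t)|\le\sum_e\Big(|\Delta\ell_e-\Delta\ell_e^*|\,|\Delta\psi_e(t)|+|\Delta\ell_e^*|\,|\Delta\psi_e(t)-\Delta\psi_e^*(t)|\Big)\le\text{poly}\cdot S/\Theta .$$
Summing over $\mathcal T$ proves the claim. ∎

**Theorem 3.** *Given a rational system (1) with $U=1$ and product inequalities (10), one can in polynomial time either find that it has no solution, or construct an instance of WL-Down2Median on a path with $\mathcal O(N\log N)$ vertices that represents its solution set.*

*Proof.* Choose $\Theta>P(N)$ and consider a feasible modification of value at least $L$. By (12) and Lemma 5,
$$0\le S\le\sum_{t\in\mathcal T}q(t)\le P(N)\,S/\Theta .$$
Hence $S=0$, and the value is exactly $L$.

Each gap contains two test points, so all slopes at test points vanish. Then all masses and moments vanish as well. It follows that $\ell_e=2\ell_f$ and $s_f=\bar s_e$ at every link, and that the elastic chains of each product row have scales $1\pm\eta$ for some $\eta$.

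By Lemma 3 the levels have the form (4), and (7) gives $Ax=b$. By (11), $\eta=x_k/\Theta$ in each product row. The inequality $C_*\ge L$ then gives (10).

Conversely, let $x$ be a solution. Use $\delta(x)$ and $\eta=x_k/\Theta$, which gives an admissible modification that is affine in $x$. The two elastic chains of a row have the same addresses and total scale $2$. So $\eta$ affects neither the slope at $t_1$ nor the sum $\sum\lambda_Z\pi_Z$ in (8).

All masses vanish, and all moments vanish by (7) and (11). As in Lemma 4, we get $C=L$ on the gaps and $C\ge L$ outside the product rows. Within a product row, $C$ is concave between adjacent fences, and $C_*\ge L$ by (10) and (11). So the value is $L$.

Finally, all defects vanish, so $q=0$ and (12) holds. As before, $B<0$ implies that there is no solution. ∎

**Corollary 2.** *The decision version of WL-Down2Median on paths is $\exists\mathbb R$-complete. Every nonempty subset of a unit cube defined by a finite conjunction of polynomial equations and weak inequalities with rational coefficients is homeomorphic to the set of optimal solutions of a rational instance. There is a rational instance whose unique optimal solution cannot be expressed by radicals.*

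*Proof.* An equation $x_jx_k=x_l$ is equivalent to
$$x_jx_k\ge x_l,\qquad x_jx_{k'}\ge x_o,\qquad x_l+x_o=x_j,$$
with a new variable $x_o$. To see this, add the two inequalities.

Introduce variables for the monomials of a given polynomial system and for suitably scaled slacks. This brings the system into the form required by Theorem 3. All new variables are polynomials in the old ones, which proves the second claim.

Abrahamsen, Adamaszek and Miltzow [1] proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Halving the variables gives a quadratic system on the unit cube. This proves hardness, and membership is Theorem 1.

For the last claim take $x^5-4x+2=0$. The polynomial is irreducible and has exactly three real roots, so its Galois group is $S_5$. Exactly one root lies in $[0,1]$. ∎

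## 6 Variable edge lengths

Now the levels are fixed and $W=1$. We specify a path by levels and lengths, and merge edges of equal level by adding their lengths. First we show that edges of fixed length can give $C$ any desired shape, up to an additive constant and away from the ends.

**Lemma 6.** *Let $\varphi$ be continuous and piecewise linear on $[0,1]$, with $k$ interior breakpoints, all dyadic of rank at most $r$, where $r\ge2$. There are $\mathcal O((k+1)r)$ edges and a constant $L$ such that the function $C_{\rm fix}$ of these edges satisfies $C_{\rm fix}\ge\varphi+L$ on $[0,1]$, with equality on $J=[2^{-r},1-2^{-r}]$.*

*Proof.* Edges at levels $y,D(y),\dots,D^{i-1}(y)$ with successively halved lengths leave only a positive kink at $y$ and a negative kink at $D^i(y)$.

To reproduce a positive kink of $\varphi$ at $y$, follow the orbit of $y$ until the negative kink falls on $0$. To reproduce a negative kink at $y$, start at $2^{-r}y$ and use $r$ edges. This creates an additional positive kink to the left of $J$.

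After all kinks have been reproduced, $C_{\rm fix}-\varphi$ is convex on $[0,1]$ and affine on $J$. The chain with lengths $2^i$ at levels $2^{-i}$, for $1\le i\le r$, gives a convex function with slope $2$ on $J$. Its mirror image has slope $-2$ there. Add a suitable multiple of one of them to make the slope on $J$ zero. A convex function that is constant on an interval attains its minimum there. ∎

Consider a system (1). Shift all variables by one and adjust $b$, so that $x\in[1,U+1]^h$. Take $g,K,R,\rho_i,y_{ij}$ from Section 4 and put $\varepsilon=2^{-R-1}$.

We introduce four kinds of variable edges, each with an *intended length* depending on $x$. Let $V$ denote the contribution of the variable edges to $C$.

- **(a)** There is an *orbit edge* at each point $y$ of rank at least $g+2$ in the orbit of some $y_{ij}$ with $a_{ij}>0$. Its intended length is $2^{r(y)-R}\sum a_{ij}x_j$, summed over the pairs $(i,j)$ whose orbit contains $y$.
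- **(b)** For column $j$, let $P_1<\dots<P_k$ be the points $y_{ij}$ with $a_{ij}>0$. Let $a_1,\dots,a_k$ be the corresponding entries, and put $a_0=a_{k+1}=0$. For $0\le\nu\le k$ there is a *feeder* $f_\nu$ with intended length $(a_\nu+a_{\nu+1})x_j$. Its level is $(1+\tau_\nu)/2$, so its image is $\tau_\nu$, where
$$\tau_\nu=\frac{a_\nu(P_\nu+\varepsilon)+a_{\nu+1}(P_{\nu+1}-\varepsilon)}{a_\nu+a_{\nu+1}} .$$
- **(c)** For $1\le r\le K$ there is an edge at level $2^{-r}$ with intended length $2^r\lambda$. Here $2\lambda$ is the total intended length of the orbit edges below $1/2$.
- **(d)** There is one edge at level $2^{-K-1}$. Its intended length is determined by $V(2^{-K})=L_0$, where the constant $L_0$ is large enough to keep this length positive on $[1,U+1]^h$.

These levels are distinct. Note that the orbit points in (a) and the points $\rho_i$ with $i\ge1$ contain at least two binary ones, so they differ from all $2^{-r}$.

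Every intended length is positive and affine in $x$, and its coefficients all have the same sign. Let its minimum over the box be the original length $\ell_e$, and let its maximum be $\ell_e+u_e$.

The set $\mathcal T$ of test points now consists of

- the points $2^{-r}$ for $1\le r\le K$, and the point $1-2^{-K-1}$;
- the points $\rho_i$ for $1\le i\le m$;
- the levels of the orbit edges of rank less than $R$;
- the points $y_{ij}\pm\varepsilon$ for $a_{ij}>0$.

Define
$$\beta(t)=L_0-2^{g+2-R}\sum_{i=1}^mb_i\max\{t-\rho_i,0\}.$$

**Lemma 7.** *Admissible lengths of the variable edges satisfy $V=\beta$ on $\mathcal T$ if and only if they are the intended lengths of some $x\in[1,U+1]^h$ with $Ax=b$.*

*Proof.* Consider the kinks of $V-\beta$ between the first and the last test point. Distribute each kink to the two neighbouring test points according to its barycentric coordinates. A kink at a test point stays there.

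This operation changes no value at a test point. So $V-\beta$ vanishes on $\mathcal T$ exactly if it vanishes at the first two test points and every interior test point receives the total $0$.

By (A1) and (A2), the only kinks that have to be distributed are those at the points $P_\nu$ and $\tau_\nu$. The levels of the feeders lie to the right of all test points. Write $\ell(\cdot)$ for the modified lengths. The conditions at $P_\nu-\varepsilon$ and $P_\nu+\varepsilon$ are
$$\ell(P_\nu)=\frac{a_\nu\,\ell(f_{\nu-1})}{a_{\nu-1}+a_\nu},\qquad \ell(P_\nu)=\frac{a_\nu\,\ell(f_\nu)}{a_\nu+a_{\nu+1}} .$$
They say that the feeders and the orbit edges of rank $R$ have their intended lengths for $x_j=\ell(f_0)/a_1$. The bounds on $f_0$ give $1\le x_j\le U+1$.

At the level $y$ of any other orbit edge, the condition is that $2\ell(y)$ equals the total length of the orbit edges with image $y$. This gives (a). At $\rho_i$ the condition then becomes $(Ax)_i=b_i$.

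At $2^{-r}$ with $r<K$, the condition is $2\ell(2^{-r})=\ell(2^{-r-1})$. So the edges in (c) have lengths $2^r\lambda$ for some $\lambda$.

There is no kink strictly between the first two test points. The slope of $V$ between them is $2\lambda$ minus the total length of the orbit edges below $1/2$. Hence the conditions at these two points give (c) and (d). ∎

**Theorem 4.** *Given a system (1), one can in $\mathcal O(N\operatorname{polylog}N)$ arithmetic operations either find that it has no solution, or construct an instance of L-Down2Median on a path with $\mathcal O(N\log^2N)$ vertices that represents its solution set. Consequently, statements 1 and 2 of Corollary 1 also hold for L-Down2Median.*

*Proof.* Let $M$ be the sum of all $b_i$ and of the largest admissible lengths of all variable edges. Then $M$ bounds the absolute slope of $V-\beta$. Apply Lemma 6 with $r=R+2$ to
$$\varphi(t)=M\operatorname{dist}(t,\mathcal T)-\beta(t),$$
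which has $\mathcal O(N\log N)$ breakpoints. Add the resulting edges with fixed lengths, and take the constant $L$ of the lemma as threshold. Then
$$C(t)\ge L+\big(V(t)-\beta(t)\big)+M\operatorname{dist}(t,\mathcal T),$$
with equality on $\mathcal T$.

Put $c_e=\sum_{t\in\mathcal T}\psi(s_e,t)$ and choose $B$ so that the budget constraint is (9). A feasible modification of value at least $L$ has $C=L$ on $\mathcal T$. So its value is $L$, and $V=\beta$ on $\mathcal T$.

Conversely, if $V=\beta$ on $\mathcal T$, then (9) holds, and $C\ge L$ everywhere by the choice of $M$. Lemma 7 now gives the representation. The unshifted variable $x_j$ equals $\gamma_{f_0}/a_1$, where $f_0$ is the first feeder of column $j$. Again $B<0$ implies that there is no solution.

The construction consists of sorting and summing, and the two consequences follow as in Corollary 1. ∎

Theorem 4 has a converse. By Lemma 1, L-Down2Median on a path maximizes $L$ subject to $C(s_e)\ge L$ for all edges $e$, the bounds and the budget. Each $C(s_e)$ is a combination of a bounded number of prefix sums of the modified quantities $\ell_f$ and $\ell_fs_f$. With these sums as auxiliary variables, we obtain a linear program with $\mathcal O(n)$ nonzero coefficients. So the problem is equivalent to sparse linear programming up to polylogarithmic factors in the number of arithmetic operations.

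## 7 Conclusion

We have determined the complexity of exact downgrading of the $p$-median on trees, for $p\ge2$ and arbitrary costs. With variable weights or variable lengths the problem is polynomially solvable, but two facilities on a path already encode every linear program with polylogarithmic overhead. A near-linear algorithm like the one known for a single facility would therefore apply to linear programming in general. With both kinds of change the problem is $\exists\mathbb R$-complete, and so is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

Our constructions use the cost coefficients to turn the budget into constraint (9). It remains open whether the problems become easier for uniform costs. It would also be interesting to know how fast they can be approximated.
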